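# Optimal Accuracy of Leader-Following Consensus for High-Order Agents with Band-Limited Perturbations under Uncertain Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best steady-state accuracy of high-order linear followers that measure only delayed, noise-free relative outputs. The perturbations and initial errors have known bounds, and the perturbation spectrum lies in a known finite union of bounded intervals of total length $|\Lambda|$. Each delay varies in an unknown way within $\Delta$ of a nominal value $h>0$. On every fixed directed graph with a globally reachable leader, the least worst-case error over all causal protocols is $\exp[-(1+o(1))\pi\ln^2(1/\Delta)/(|\Lambda|h)]$ as $\Delta\to0$. Linear protocols, even time-varying ones, reach exactly one quarter of this exponent. Both exponents are attained by distributed protocols that exchange no messages. If the delays are continuous and preserve the order of the data, a nonlinear protocol achieves exact consensus for any known delay bound.

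## I. Introduction

Vehicle formations, power networks and robot teams are multi-agent systems (MASs) in which followers must reproduce the motion of a leader. Perturbations push the followers away, and delays prevent them from noticing in time. A designer therefore needs to know what accuracy is possible, and how much uncertainty in the delays a given accuracy permits.

Most known limits on delays concern stability. Consensus tolerates arbitrarily large known constant delays when the agents are not exponentially unstable [2]. Margins for time-varying delays are available for unstable first-order agents [3]. For a single unstable plant with an uncertain constant delay, time-invariant linear controllers have a finite margin [4], which periodic controllers can exceed [5]. Predictor feedback tolerates small delay errors of any rate [6].

Perturbations require further tools. Gholami [1] cancels them with an integral sliding mode, and then tunes linear gains to enlarge the admissible time-varying delays. That cancellation uses each agent's absolute state without delay. When all feedback is delayed, an internal model rejects finitely many frequencies [7]. Homogeneous sliding modes give errors that are powers of a small delay [8], and disturbance predictors reduce the error for a known delay [9], [10]. Band-limited signals, such as those simulated in [1], can be predicted from exact data [11], although their extrapolation is unstable [12]. These works do not determine the accuracy achievable when the delay is uncertain.

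We solve this problem for the agents of [1], with band-limited perturbations and delayed relative outputs as the only measurements. Let all nominal delays equal $h$, and put $\Xi=\pi\ln^2(1/\Delta)/(|\Lambda|h)$. Under the assumptions of Section III, the optimal errors as $\Delta\to0$ are as follows.

| Delays within $\Delta$ of $h$ | Linear protocols | All protocols |
|---|---|---|
| Arbitrary variation | $e^{-(1/4+o(1))\Xi}$ | $e^{-(1+o(1))\Xi}$ |
| Rate bounded by a fixed number in $(0,1)$ | $e^{-(1/4+o(1))\Xi}$ | $0$ |

The leading term depends on neither the agent dynamics nor the graph. The lower bounds also hold for centralized protocols with unlimited inputs and memory.

Several ingredients are classical. Our filter is a Wiener–Kolmogorov predictor [13]. Timing errors are known to act through the slope of the sampled signal [14]. Lemma 2 uses the method of conditional probabilities [15]. An advantage of nonlinear control under multiplicative observation noise was shown in [16] for a scalar stochastic system.

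Section II collects preliminaries, and Section III states the problem. Sections IV and V give the protocol, the main results and the tuning. Section VI treats an example, and Section VII concludes. The proofs are in the Appendix.

## II. Preliminaries

We write $D=d/dt$, $f_+=f\mathbf 1_{[0,\infty)}$, and $\delta_0$ for the Dirac mass. The spectrum of a bounded function is the support of its distributional Fourier transform. Constants $C$ may change from line to line. They do not depend on time, on the protocol, or on the parameters $\alpha$ and $\Delta$.

The digraph has a leader $0$ and followers $1,\dots,N$. A link $(i,j)\in\mathcal E$ means that follower $i$ measures itself relative to node $j$. Throughout, the leader is globally reachable: every follower is joined to it by a directed path.

Each link has a nominal delay $h_{ij}>0$. The *bottleneck* of a path is its largest nominal delay. Let $h_i^+$ be the least bottleneck of a directed path joining $i$ to the leader. Define $h_i^-\le h_i^+$ in the same way, ignoring directions.

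Let $\varphi\not\equiv0$ be smooth, even and compactly supported, with $0\le\varphi\le1$. Put $\mu_\varphi=\frac1\pi\int\varphi$ and

$$\Phi(s)=\frac1\pi\int\frac{\varphi(\xi)\,d\xi}{s-\mathrm i\xi},\qquad \psi(t)=\frac1{2\pi\mathrm i}\oint e^{st+\alpha\Phi(s)}\,ds,\tag{1}$$

where the contour encircles $\mathrm i\operatorname{supp}\varphi$ once counterclockwise.

**Lemma 1.** *The function $\psi$ is real and has spectrum in $\operatorname{supp}\varphi$. For fixed $m\ge0$ and $H>0$, and all large $\alpha$,*

$$|\psi^{(m)}(t)|\le\alpha^C\begin{cases}e^{\alpha}(1+|t|)^{-2},&t\in\mathbb R,\\ (1+|t|)^{-2},&t\le0,\\ e^{2\sqrt{\mu_\varphi\alpha H}},&0\le t\le H.\end{cases}\tag{2}$$

*As $\alpha\to\infty$, uniformly on compact subsets of $(0,\infty)$,*

$$\psi^{(m)}(t)=(1+o(1))\frac{\sigma^{m+1}e^{2\sigma t}}{\sqrt{4\pi\sigma t}},\qquad\sigma=\sqrt{\mu_\varphi\alpha/t}.\tag{3}$$

*The measures $\delta_0+\psi_+$ and $O=\delta_0-(\psi(-\cdot))_+$ have Laplace transforms $e^{\alpha\Phi}$ and $e^{-\alpha\Phi}$.* ∎

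**Lemma 2.** *Numbers $c_k\in[-1,1]$, $k\ge k_0$, are to be chosen in order. Just before $c_k$ is chosen, a Borel set $\mathcal B_k\subset[-1,1]^L$ of normalized measure less than $(2L)^{-L}$ is announced. It may depend arbitrarily on the earlier choices. Then the choices can be made so that $(c_k,\dots,c_{k+L-1})\notin\mathcal B_k$ for every $k$.* ∎

## III. Problem Statement

The agents obey

$$\dot x_i=Ax_i+B(u_i+\omega_i),\qquad\dot x_0=Ax_0,\tag{4}$$

with $u_i=0$ for $t<0$. Here $A$ is the $n\times n$ companion matrix of any real monic polynomial $a$, and $B=(0,\dots,0,b)'$ with $b>0$. By scaling, we take $b=1$. The output error $z_i=x_{i,1}-x_{0,1}$ then satisfies $a(D)z_i=u_i+\omega_i$, and $z_0=0$. For $t\ge0$, link $(i,j)$ delivers

$$y_{ij}(t)=(z_i-z_j)(t-\tau_{ij}(t)).\tag{5}$$

**Assumption 1.** There are known $X,\Gamma>0$ such that $\|x_i(0)-x_0(0)\|\le X$ and $|\omega_i|\le\Gamma$ on $\mathbb R$. Each $\omega_i$ has spectrum in a known set $\Lambda=-\Lambda$. This set is a finite union of compact intervals, possibly degenerate, of total length $|\Lambda|>0$. ∎

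**Assumption 2.** The delays are unknown measurable functions with $|\tau_{ij}(t)-h_{ij}|\le\Delta$. The numbers $h_{ij}$ and $0<\Delta<\min h_{ij}$ are known. ∎

A *protocol* is any deterministic causal map from the measurements (5) to locally integrable inputs. It is *linear* if this map is linear, and *distributed* if $u_i$ uses only the links $(i,j)$. Under Assumption 2, the closed loop has a unique solution by the method of steps.

A *scenario* is an admissible choice of initial states, perturbations and delays. Our objective is to minimize

$$E_i=\limsup_{t\to\infty}\ \sup_{\text{scenarios}}|z_i(t)|.\tag{6}$$

## IV. Proposed Distributed Consensus Protocol

Write $z_i=\zeta_i+q_i$. The *free response* $\zeta_i$ is the error that would occur with $u_i=0$. The forced response $q_i$ solves $a(D)q_i=u_i$ and vanishes for $t\le0$, so it is known to follower $i$. The following filter predicts the free response.

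**Lemma 3.** *Fix $H>0$, $\mu>|\Lambda|/\pi$ and an integer $r\ge1$. For all large $\alpha$ there are a constant $C_\alpha$ and a real smooth kernel $T$, vanishing on $(-\infty,H]$, with the following properties. The function $\bar T=\sum_{m=0}^r|T^{(m)}|$ satisfies*

$$\|\bar T\|_1\le G:=e^{2\sqrt{\mu H\alpha}}.$$

*Every free response allowed by Assumption 1 satisfies, for $t\ge0$ and $m\le r$,*

$$|D^m(\zeta-T*\zeta_+)(t)|\le F(t):=e^{-\alpha}+\frac{C_\alpha}{1+t}.$$ ∎

Each follower uses only the link to its parent $j$ in a spanning tree, and applies

$$u_i=a(D)q_i,\qquad q_i=d_i-T_i*\tilde\zeta_i.\tag{7}$$

Here $d_i$ is a dither, and $\tilde\zeta_i$ is an estimate of $\zeta_i$, set to zero for negative times.

The *linear rule* takes $d_i=0$ and $\tilde\zeta_i(s)=y_{ij}(s+h_{ij})-q_i(s)$.

The *peak rule* divides time into cells $J_k=[kr/\nu,(k+1)r/\nu)$, each made of $r$ periods of length $1/\nu$. Fix a smooth 1-periodic function $\beta$ with $0\le\beta\le1$ and $\beta(1/2)=1$, vanishing outside the middle third of its period. On $J_k$, the follower proceeds as follows.

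1. It applies $d_i(t)=3R_k\beta(\nu t)$.
2. In each period, it reads $y_{ij}(s+h_{ij})$ for all $s\in\Delta\mathbb Z$ in the middle half. It keeps only the largest reading $\hat y$ and its nominal time $\hat s$.
3. It fits a polynomial $\tilde w$ of degree less than $r$ through the $r$ points $(\hat s,\hat y-d_i(\hat s))$, and sets $\tilde\zeta_i=\tilde w+d_i-q_i$.

Section V specifies $\nu$, $R_k$ and the tree. Put

$$\ell=\ln(1/\Delta),\qquad\Xi(h)=\frac{\pi\ell^2}{|\Lambda|h}.$$

In Theorems 1 and 2, $\Delta\to0$ with all other data fixed. The $o(1)$ terms in the lower bounds do not depend on the protocol.

**Theorem 1 (all protocols).** *Let Assumptions 1 and 2 hold.*

*(a) The distributed protocol (7) with the peak rule can be tuned so that, for all followers at once,*
$$E_i\le\exp[-(1-o(1))\,\Xi(h_i^+)].$$
*The signals $x_i-x_0$ and $u_i+\omega_i$ are bounded and obey the same asymptotic estimate.*

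*(b) Every protocol satisfies*
$$E_i\ge\exp[-(1+o(1))\,\Xi(h_i^-)].$$ ∎

**Theorem 2 (linear protocols).** *Let Assumptions 1 and 2 hold.*

*(a) The distributed protocol (7) with the linear rule can be tuned so that, for all followers at once,*
$$E_i\le\exp[-(\tfrac14-o(1))\,\Xi(h_i^+)].$$

*(b) Every linear protocol satisfies*
$$E_i\ge\exp[-(\tfrac14+o(1))\,\Xi(h_i^-)].$$
*This holds even if the delays are smooth with $|\dot\tau_{ij}|\le\Delta$ and the links deliver the whole relative state $(x_i-x_j)(t-\tau_{ij}(t))$.* ∎

**Theorem 3 (exact consensus).** *Let Assumption 1 hold. In place of Assumption 2, let the unknown delays lie in $[0,\bar h]$ for any known $\bar h$, with each $t-\tau_{ij}(t)$ continuous and nondecreasing. Then there is a distributed protocol with smooth bounded inputs such that $x_i-x_0\to0$ and $u_i+\omega_i\to0$, uniformly over all scenarios.* ∎

**Remark 1.** The upper and lower bounds match whenever $h_i^+=h_i^-$. This holds on every digraph with equal nominal delays. It also holds if every link between followers has a reverse link with the same nominal delay. In these cases the exponent is set by the slowest link on the best path, and delays do not add up along the path. When $h_i^+>h_i^-$, we do not determine the constant.

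**Remark 2.** Rejecting the band to the level $e^{-\alpha}$ through a delay $h$ amplifies measurement errors by about $\exp(2\sqrt{|\Lambda|h\alpha/\pi})$. A timing error $\Delta$ causes a relative error of order $\Delta$ in a typical sample, but only $\Delta^2$ at a peak. Squaring the usable gain multiplies $\alpha$ by four.

**Remark 3.** The results assume an exact agent model and no additive sensor noise. Theorem 1(b) concerns the scalar measurements (5). We make no such claim for nonlinear protocols that receive the whole relative state when $n\ge2$.

## V. Solving the Optimization over Protocols

We can now maximize the admissible delay uncertainty. Let $\Delta^\star(\varepsilon)$ be the supremum of those $\Delta$ for which some protocol achieves $\max_iE_i\le\varepsilon$. Define $\Delta^\star_{\rm lin}(\varepsilon)$ in the same way for linear protocols.

Suppose that $h_i^+=h_i^-$ for all $i$, and put $h^\star=\max_ih_i^+$. The optimal error is nondecreasing in $\Delta$, so Theorems 1 and 2 give, as $\varepsilon\to0$,

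$$\ln\frac1{\Delta^\star}\sim\sqrt{\frac{|\Lambda|h^\star}{\pi}\ln\frac1\varepsilon},\qquad\Delta^\star_{\rm lin}=(\Delta^\star)^{2+o(1)}.\tag{8}$$

The peak rule is tuned off-line as follows.

**Algorithm 1.**

1. Grow a tree from the leader, always attaching a new follower through an available link of least nominal delay.
2. Fix $r\ge\max(n,2)$ and $\mu>|\Lambda|/\pi$. Put $\nu=\Delta^{-2/(r+2)}$ and $\varkappa=C_r\Delta^{2r/(r+2)}$, where $C_r$ is the interpolation constant in (12).
3. For follower $i$ with parent $j$, fix $H>h_{ij}$. Take $T$ from Lemma 3, with $\alpha$ defined by $G=1/(2\varkappa)$.
4. Put $P_k=0$ if $j=0$. Otherwise let $P_k$ be four times the parent's number $R_k$.
5. Define $\bar\epsilon=0$ for negative times and, recursively,

$$R_k=\sup_{J_k}\,(F+\bar T*\bar\epsilon),\qquad\bar\epsilon=\varkappa R_k+C_rP_k\ \text{ on }J_k.\tag{9}$$

For small $\Delta$, the formula for $R_k$ involves only earlier cells, since $r/\nu<H$.

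The tree path to $i$ has bottleneck $h_i^+$. Indeed, until $i$ is attached, its best path offers an available link with nominal delay at most $h_i^+$.

## VI. Verification of Results

We evaluate the theorems analytically on the four-follower example of [1]. There $a(s)=s^3+3s^2+2s+1$, and the links are $(1,0)$, $(1,3)$, $(2,4)$, $(3,4)$, $(4,1)$ and $(4,2)$. Its biased sinusoids belong to the class with

$$\Gamma=9,\qquad\Lambda=\{0\}\cup[2\pi,6\pi]\cup[-6\pi,-2\pi],\qquad|\Lambda|=8\pi.$$

The delays in that example lie in $[0,0.8]$ and have rate at most one. Theorem 3 therefore gives exact consensus for this whole perturbation class, without absolute measurements. By Theorem 2(b), no linear protocol achieves $E_i=0$ for this class.

Now let the delays vary arbitrarily within $\Delta$ of $0.4$. The optimal value of $\ln(1/E_i)$ is asymptotic to $\frac5{16}\ell^2$ for every follower, and to $\frac5{64}\ell^2$ for linear protocols. Raising the nominal delay of link $(1,0)$ to $0.8$ halves both exponents.

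## VII. Conclusions

For band-limited perturbations and noise-free relative outputs, we found the optimal accuracy exponent under small delay uncertainty. The constant is exact whenever directed and undirected bottlenecks agree, which includes all digraphs with a common nominal delay. Nonlinear processing multiplies the best linear exponent by four. For continuous order-preserving delays, it removes the steady-state error entirely.

## Appendix

### Proof of Lemma 1

Since $\varphi$ is even, $\Phi$ is odd, $\Phi(\bar s)=\overline{\Phi(s)}$, and $\Phi(s)=\mu_\varphi/s+O(|s|^{-3})$. In particular, $\psi$ is real.

Since $\varphi$ is smooth, $\Phi$ and each of its derivatives are bounded and have smooth one-sided limits on the imaginary axis. The right and left limits $\Phi_\pm(\xi)$ at $\mathrm i\xi$ have real parts $\pm\varphi(\xi)$ and equal imaginary parts. Collapsing the contour gives

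$$\psi(t)=\frac1{2\pi}\int\big(e^{\alpha\Phi_+(\xi)}-e^{\alpha\Phi_-(\xi)}\big)e^{\mathrm i\xi t}\,d\xi.$$

This proves the claim on the spectrum. Two integrations by parts give the first line of (2).

For $t\le0$, use the contour formed by the left side of $[-\mathrm i\alpha,\mathrm i\alpha]$ and the right semicircle of radius $\alpha$. On it, $|e^{st+\alpha\Phi}|\le C$. Estimating directly, and also after two integrations by parts in $s$, gives the second line.

On the circle $|s|=\sqrt{\mu_\varphi\alpha/H}$, we have $|st+\alpha\Phi|\le2\sqrt{\mu_\varphi\alpha H}+1$ for $0\le t\le H$. This gives the third line.

On the circle $s=\sigma e^{\mathrm i\vartheta}$, we have $st+\alpha\Phi=2\sigma t\cos\vartheta+O(\alpha^{-1/2})$. Hence

$$\psi^{(m)}(t)=\frac{\sigma^{m+1}}{2\pi}\int_{-\pi}^{\pi}e^{2\sigma t\cos\vartheta+\mathrm i(m+1)\vartheta}\big(1+O(\alpha^{-1/2})\big)\,d\vartheta,$$

and Laplace's method gives (3).

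Finally, $e^{\alpha\Phi}-1$ is analytic near infinity and vanishes there. By Cauchy's formula, it is the Laplace transform of $\psi_+$. Since $\Phi$ is odd, replacing $\alpha$ by $-\alpha$ in (1) produces $-\psi(-t)$. This gives the transform of $O$. ∎

### Proof of Lemma 2

For each announced set, let $\pi_k$ be the probability that $(c_k,\dots,c_{k+L-1})\in\mathcal B_k$ when the unchosen numbers are independent and uniform. At most $L$ of these probabilities depend on the next choice.

By Fubini's theorem and Markov's inequality, a uniform choice increases a given $\pi_k$ by more than a factor $2L$ with probability at most $1/(2L)$. We can therefore make a choice for which this happens to none of them. After the $L$ choices that affect it, $\pi_k<1$. It is then an indicator, so it is zero. ∎

### Proof of Lemma 3

Choose $\varphi$ equal to one near $\Lambda$, and numbers $H'>H$ and $\gamma>1$, such that $\gamma\mu_\varphi H'<\mu H$. Apply Lemma 1 with $\gamma\alpha$ in place of $\alpha$, and put $G'=e^{2\sqrt{\gamma\mu_\varphi H'\alpha}}$.

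Let $\chi$ be smooth, equal to one on $(-\infty,H]$ and zero on $[H',\infty)$. The kernel $p=O*((1-\chi)\psi)$ is smooth and vanishes on $(-\infty,H]$. Since $O*(\delta_0+\psi_+)=\delta_0$,

$$\delta_0-p=O*\big(\delta_0+(\chi\psi)_+\big).\tag{10}$$

For $t>0$, this says

$$p(t)=\psi(-t)-(\chi\psi)(t)+\int_0^t\psi(s-t)(\chi\psi)(s)\,ds.$$

Thus (2) gives $|p^{(m)}(t)|\le\alpha^CG'(1+t)^{-2}$ for each fixed $m$.

Let $\omega$ be bounded with spectrum in $\Lambda$. Multiply the symbol $e^{-\gamma\alpha\Phi_+}$ of $O$ by a smooth cutoff that equals one near $\Lambda$ and is supported where $\varphi=1$. This does not change $O*\omega$. The product has $C^2$ norm at most $\alpha^Ce^{-\gamma\alpha}$, so its inverse Fourier transform has such a bound in $L^1$. By (10),

$$\|\omega-p*\omega\|_\infty\le\alpha^CG'e^{-\gamma\alpha}\|\omega\|_\infty.$$

Let $g$ be $\chi$ times the causal impulse response of $1/a(s)$. Then $a(D)g=\delta_0-g_1$, with $g_1$ smooth and supported in $[H,H']$. Put

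$$\kappa=g*(\delta_0-p),\qquad T=g_1+p-g_1*p.$$

Then $a(D)\kappa=\delta_0-T$, and $\|\bar T\|_1\le\alpha^CG'\le G$ for large $\alpha$.

A free response satisfies $a(D)\zeta_+=\omega_++\sum_{m<n}b_m\delta_0^{(m)}$ with $|b_m|\le CX$. For $t>0$, it follows that

$$(\zeta-T*\zeta_+)(t)=(\kappa*\omega)(t)-\int_{-\infty}^0\kappa(t-s)\omega(s)\,ds+\sum_{m<n}b_m\kappa^{(m)}(t).$$

Bernstein's inequality bounds each derivative of $\omega$ by $C\Gamma$. So the first term and its derivatives up to order $r$ are at most $\alpha^CG'e^{-\gamma\alpha}\le e^{-\alpha}$. The kernel $\kappa$ is smooth on $[0,\infty)$, and each of its derivatives decays like $t^{-2}$. The remaining terms therefore contribute at most $C_\alpha/(1+t)$. ∎

### Proof of Theorem 1(a)

Fix a follower $i$ with parent $j$, and omit the index $i$. For small $\Delta$, the estimate $\tilde\zeta(s)$ is available by time $s+h_{ij}+r/\nu\le s+H$. Thus (7) is causal.

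Put $w=z-d$ and $\epsilon=\tilde\zeta-\zeta_+$. Then $w=\zeta-T*\zeta_+-T*\epsilon$, so

$$|w^{(m)}|\le F+\bar T*|\epsilon|,\qquad m\le r.\tag{11}$$

We prove $|\epsilon|\le\bar\epsilon$ by induction along the tree and over the cells. Suppose that this holds before $J_k$, and that $|z_j|\le P_k$ on $J_k$. By (9) and (11), $|w^{(m)}|\le R_k$ on $J_k$. Hence $|z|\le4R_k$ there, as the children of $i$ require, and $|\ddot z|\le K:=C\nu^2R_k$.

Consider one period, and let $z^*$ be the maximum of $z$ on it. We have $z\ge2R_k$ at the midpoint and $z\le R_k$ outside the middle third. The maximum is therefore attained at a critical point in the middle third.

Since $\nu\Delta\to0$, the nearest grid point lies in the middle half. Its reading is taken within $2\Delta$ of the critical point. Consequently,

$$z^*-2K\Delta^2-P_k\le\hat y\le z^*+P_k.$$

Let $s'$ be the true sampling time of $\hat y$. Then $|s'-\hat s|\le\Delta$ and $z(s')\ge z^*-2K\Delta^2-2P_k$. The point $2s'-\hat s$ lies in the same period, so a second difference gives

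$$z^*\ge z(\hat s)\ge2z(s')-z(2s'-\hat s)-K\Delta^2\ge z^*-5K\Delta^2-4P_k.$$

Thus $|\hat y-z(\hat s)|\le5(K\Delta^2+P_k)$.

The $r$ interpolation nodes lie in an interval of length $r/\nu$ and are at least $1/(2\nu)$ apart. Their Lebesgue constant is bounded in terms of $r$, and the interpolation remainder for $w$ is at most $R_k(r/\nu)^r/r!$. Since $\nu^2\Delta^2=\nu^{-r}=\Delta^{2r/(r+2)}$, there is $C_r$, depending only on $r$ and $\beta$, such that

$$|\epsilon|\le C_r\big(\Delta^{2r/(r+2)}R_k+P_k\big)=\bar\epsilon\quad\text{on }J_k.\tag{12}$$

This completes the induction.

Because $\varkappa\|\bar T\|_1\le1/2$, the recursion (9) is bounded, and

$$\limsup_kR_k\le2\Big(e^{-\alpha}+C_rG\limsup_kP_k\Big).$$

Here $G=e^{O(\ell)}$, while

$$\alpha=\frac{\ln^2G}{4\mu H}=(1+o(1))\Big(\frac r{r+2}\Big)^2\frac{\ell^2}{\mu H}.$$

Iterating along the tree gives $\limsup R_k\le e^{-\alpha_{\min}+O(\ell)}$, where $\alpha_{\min}$ is the least $\alpha$ on the path to $i$. Also $|z^{(m)}|\le C\nu^mR_k$ for $m\le n$, with $\nu=e^{O(\ell)}$. This covers $x_i-x_0$ and $u_i+\omega_i=a(D)z$.

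Finally, let $r\to\infty$, $\mu\downarrow|\Lambda|/\pi$ and $H\downarrow h_{ij}$ sufficiently slowly as $\Delta\to0$. ∎

### Proof of Theorem 1(b)

*Step 1: a cut.* Put $h=h_i^-$. Let $S$ be the set of nodes joined to $i$, ignoring directions, by links with nominal delay less than $h$. Then $0\notin S$. Every *cut link* $l$, meaning a link with exactly one end in $S$, has nominal delay $h_l\ge h$.

Give all agents in $S$ the same free response $\zeta$, and all other agents the free response zero. Use nominal delays outside the cut. Those links then measure only differences of forced responses.

Up to sign, the relative output of a cut link is $v_l=\zeta+q_l$, where $q_l$ is a difference of forced responses. With the same sign, write its readings as $Y_l(s)=y_l(s+h_l)$ for $s\ge-h_l$. The method of steps gives the following property.

**(P)** All forced responses on $(-\infty,t]$ are determined by the values $Y_l(s)$ with $s<t-h$.

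*Step 2: the perturbations.* Fix $\varphi$ supported in $\Lambda$ and an integer $L\ge3$. Put

$$\theta=h/L,\qquad\psi_k(t)=\eta\,\psi(t-k\theta),\qquad\eta=\alpha^{-C_0}e^{-\alpha}.$$

By (2), a suitable constant $C_0$ makes every sum $\zeta=\sum_kc_k\psi_k$ with $|c_k|\le1$ an admissible free response, with perturbation $a(D)\zeta$. There is also $M=\alpha^C\ge1$ such that

$$\sum_{m>k}|\psi_m|\le\eta M\quad\text{on }I_k=[k\theta,(k+1)\theta].\tag{13}$$

Choose $\alpha=\ell^2/(\mu_\varphi(h-2\theta))$. Fix $k_1$ with $k_1\theta\le-\max_lh_l$, and start the sum at $k_0=k_1-L+1$.

*Step 3: the readings.* Divide each block $I_k$, $k\ge k_1$, into slots of equal length $\Delta'\in[\Delta/2,\Delta]$. On $I_k$, consider the truncated signals

$$v_l^k=q_l+\sum_{m\le k}c_m\psi_m.$$

Include one more signal of this form, with $q_i$ in place of $q_l$. Its untruncated version is $z_i$.

On each half-open slot, *prescribe* $Y_l$ to be the average of the two endpoint values of $v_l^k$. By (P), this defines all readings and forced responses recursively. The readings in block $k$ depend only on the $c_m$ with $m\le k$. The forced responses on $I_k$ depend only on those with $m\le k-L$.

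Call block $k$ *good* if every truncated signal changes by at least $4\eta M$ between the endpoints of every slot.

*Step 4: all blocks can be made good.* Suppose the $c_m$ with $m\le k-L$ have been chosen. The forced responses on $I_k$ are then fixed. Each slot increment is an affine function of $(c_{k-L+1},\dots,c_k)$. By (3), its slope in the first variable is at least

$$\eta\Delta'\min_{[h-\theta,h]}\psi'\ge\eta\Delta'e^{2\sqrt{\mu_\varphi\alpha(h-\theta)}}.$$

There are at most $C/\Delta$ increments in the block. The choices for which it is not good therefore have normalized measure at most

$$CM\Delta^{-2}e^{-2\sqrt{\mu_\varphi\alpha(h-\theta)}}=CM\exp\Big[2\ell-2\ell\sqrt{\tfrac{L-1}{L-2}}\Big]\longrightarrow0.$$

For small $\Delta$, Lemma 2 gives one sequence $(c_k)$ for which all blocks are good.

*Step 5: the delays.* By (13) and goodness, the prescribed reading lies between the endpoint values of the true signal $v_l$ on each slot. By continuity, it equals $v_l(s^*)$ for some $s^*$ in that slot. For $s$ in the slot, set

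$$\tau_l(s+h_l)=h_l+s-s^*.$$

These sample-and-hold delays satisfy Assumption 2 and produce the prescribed readings. By uniqueness, the constructed signals are the closed-loop solution.

Along this solution, $z_i$ changes by at least $2\eta M$ across every slot. Hence $E_i\ge\eta=e^{-(1+o(1))\alpha}$. Letting $L\to\infty$ and $\mu_\varphi\uparrow|\Lambda|/\pi$ proves the claim. ∎

### Proof of Theorem 2(a)

Use the same tree. Apply Lemma 3 with $H=h_{ij}$, $r=n$ and $G=1/(2\Delta)$. Let $Z(t)$ and $P(t)$ be the suprema over scenarios of $\max_{m\le n}|z_i^{(m)}(t)|$ and $|z_j(t)|$. The linear rule gives

$$|\epsilon(s)|\le\sup_{|s'-s|\le\Delta}\big(\Delta Z(s')+P(s')\big).$$

Insert this in (11), where now $w=z_i$. Since $H>\Delta$ and $\Delta\|\bar T\|_1\le1/2$, induction in time and along the tree shows that $Z$ is bounded. Taking upper limits gives

$$\limsup Z\le2(e^{-\alpha}+GE_j),$$

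with $E_0=0$. Here $\alpha=(1+o(1))\ell^2/(4\mu h_{ij})$. Iterate along the tree and let $\mu\downarrow|\Lambda|/\pi$. ∎

### Proof of Theorem 2(b)

Keep the cut, $\theta$, $\eta$, $\psi_k$ and $k_1$ from the proof of Theorem 1(b), but take

$$L>n+5,\qquad\alpha=\frac{\ell^2}{4\mu_\varphi(h-(n+5)\theta)}.$$

Write $[f]=(f,f',\dots,f^{(n-1)})$ and $\tau_l(s+h_l)=h_l-\delta_l(s)$. A cut link now delivers

$$Y_l=[\zeta]+[q_l]+\epsilon_l,\qquad\epsilon_l(s)=[v_l](s+\delta_l(s))-[v_l](s).$$

A *combination* is a finite formal linear combination of scenarios of this type, with smooth $\delta_l$ satisfying $|\delta_l|,|\dot\delta_l|\le\Delta$. Its *weight* is the sum of the absolute coefficients. Its signals are the corresponding linear combinations of signals. Because the protocol is linear, it maps the readings of a combination to its inputs.

*Claim.* For every integer $k$, there is a combination $\Sigma_k$ of weight at most $2$ such that:

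1. its free response is $\psi_k$;
2. $\epsilon_l=-[\psi_k]$ on $[-h_l,(k-1)\theta]$ for every cut link;
3. all its scenarios have $\delta_l(s)=0$ for $s\ge k\theta$.

Properties 1 and 2 remove the free response from the readings. By linearity and the method of steps, all forced responses of $\Sigma_k$ then vanish up to time $(k-1)\theta+h$. Thus, in $\Sigma_k$,

$$v_l=z_i=\psi_k\quad\text{on }(-\infty,(k-1)\theta+h].\tag{14}$$

At the right endpoint, some scenario has $|z_i|\ge\eta\psi(h-\theta)/2\ge\eta/2$. Since $k$ is arbitrary, $E_i\ge\eta/2$. Letting $L\to\infty$ and $\mu_\varphi\uparrow|\Lambda|/\pi$ then proves the theorem.

*Proof of the claim.* Let $\Sigma_k^0$ be the single scenario with free response $\psi_k$ and nominal delays. For $k\le k_1$, property 2 is empty and we take $\Sigma_k=\Sigma_k^0$.

Let $k>k_1$, and assume the claim for smaller indices. Take a smooth partition of unity $\chi_m(s)=\chi_0(s-m\theta)$, with $\chi_0$ supported in $[-\theta,\theta]$. For $k_1\le m<k$, put

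$$\lambda_m=\frac1{8n|\mathcal E|(k-m)^2},\qquad j_\rho=m-L+2+\rho\quad(\rho=1,\dots,n).$$

We seek functions $\delta^1,\dots,\delta^n$ such that

$$\sum_{\rho=1}^n\Big([\psi_{j_\rho}](s+\delta^\rho(s))-[\psi_{j_\rho}](s)\Big)=\frac{\chi_m(s)[\psi_k](s)}{\lambda_m}.\tag{15}$$

By the second line of (2), the right side and its derivative are at most $\eta\alpha^C$, uniformly in $k$ and $m$.

For $|s-m\theta|\le2\theta$, we have $s-j_\rho\theta\in[h-(n+4)\theta,h]$. So (3) gives $\psi'_{j_\rho}\ge\eta\Delta^{-1-c}$ there, for some $c>0$. For $|s-m\theta|\le\theta$, we may therefore use

$$\xi_\rho=\psi_{j_\rho}(s+\delta^\rho)-\psi_{j_\rho}(s)$$

as unknowns on any cube $|\xi_\rho|\le\eta\alpha^{C}$. On such a cube, $\delta^\rho=o(\Delta)$.

Number the rows of (15) by $p=0,\dots,n-1$, and divide row $p$ by $(\mu_\varphi\alpha)^{p/2}$. By (3), the Jacobian with respect to $\xi$ has entries

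$$(s-j_\rho\theta)^{-p/2}+o(1),$$

uniformly on the cube. The leading term is a Vandermonde matrix with uniformly bounded inverse. The contraction principle gives a unique solution of (15) in a large enough cube of this form. The solution is smooth in $s$ and vanishes where $\chi_m$ does. We extend it by zero.

Differentiating (15) gives a linear system, with the same Jacobian, for the numbers $\psi'_{j_\rho}(s+\delta^\rho)\dot\delta^\rho$. Its right side is at most $\eta\alpha^C$, because (3) bounds the increments of $[\psi'_{j_\rho}]$ by $\alpha^C|\xi_\rho|$. Hence $|\delta^\rho|,|\dot\delta^\rho|\le\Delta$ for small $\Delta$.

Let $\Sigma^{l,m,\rho}$ be obtained from $\Sigma_{j_\rho}$ by adding $\delta^\rho$ to $\delta_l$ in every scenario. The old deviations end at $j_\rho\theta<(m-1)\theta$, so the new scenarios are admissible.

By (P), their trajectories are unchanged up to time $(m-1)\theta+h\ge(m+2)\theta$. After $s=(m+1)\theta$ all delays are nominal, so all the errors $\epsilon$ vanish there. Thus only $\epsilon_l$ changes, and only on $\operatorname{supp}\chi_m$. By (14) for $\Sigma_{j_\rho}$, its change in the combination is the $\rho$-th term of (15).

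Now define

$$\Sigma_k=\Sigma_k^0-\sum_l\sum_{m=k_1}^{k-1}\lambda_m\sum_{\rho=1}^n\big(\Sigma^{l,m,\rho}-\Sigma_{j_\rho}\big).$$

Its free response is $\psi_k$, and $\epsilon_l=-[\psi_k]\sum_{m=k_1}^{k-1}\chi_m$. This gives properties 1 and 2. Property 3 holds by construction. The weight is at most

$$1+4n|\mathcal E|\sum_m\lambda_m\le1+\pi^2/12<2.$$ ∎

### Proof of Theorem 3

We argue by induction along a spanning tree, and omit the index $i$. The parent's error then has a known nonincreasing bound $P(s)\to0$, in the sense that $|z_j(s')|\le P(s)$ for $s'\ge s-1$.

*The protocol.* Apply Lemma 3 with $H=\bar h+1$, $r=n$, a fixed $\mu$, and $\alpha_k=\alpha_0+k$. This gives $T_k$, $F_k$ and increasing gains $G_k=e^{O(\sqrt{k+1})}$. Put

$$R_k=2^{-k}R_0,\qquad\nu_k=\lceil24G_{k+1}\rceil.$$

Stage $k$ is an interval $[t_k,t_{k+1})$ with integer endpoints and $t_0=0$. The numbers $R_0\ge3$ and $t_k$ are fixed below.

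Let $\beta$ now be smooth, 1-periodic and zero near the integers. Take it nonnegative with maximum $1$ on the first half of its period, and nonpositive with minimum $-1$ on the second half. In stage $k$, apply $u=a(D)q$ with

$$d=8R_k\beta(\nu_kt),\qquad q=d-(1-\chi)\,(T_k*\tilde\zeta)-\chi\,(T_{k+1}*\tilde\zeta).$$

Here $\chi$ is a translate of a fixed smooth step. It rises from $0$ to $1$ inside $[t_{k+1}-1,t_{k+1}]$, with $|\dot\chi|\le2$.

For each successive dither period $I$ of stage $k$, the follower waits until $y_{ij}\ge5R_k$, and then until $y_{ij}\le-5R_k$. Let $\hat y$ be the largest reading between these two events. On $I$, it sets $\tilde\zeta=\hat y-8R_k+d-q$.

*Choice of constants.* Define

$$\bar\epsilon=P+\frac{R_{k+1}}{3G_{k+1}}\quad\text{in stage }k.$$

We arrange that

$$F_k+\bar T_k*\bar\epsilon\le R_k\quad\text{and}\quad P\le R_k\qquad\text{for }t\ge\max(t_k-1,0).\tag{16}$$

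For $k=0$, this holds once $R_0$ is large. We also take $R_0$ so large that $|z_i-z_j|\le2R_0$ on $[-\bar h,0]$.

Suppose $t_k$ is fixed. Whatever the later choices, $\bar\epsilon\le P+R_{k+1}/(3G_{k+1})$ after $t_k$. Also $e^{-\alpha_{k+1}}\le R_{k+1}/3$. Thus $F_{k+1}+\bar T_{k+1}*\bar\epsilon$ has a fixed majorant with upper limit at most $2R_{k+1}/3$. A large enough $t_{k+1}$ gives (16) for $k+1$.

*Correctness.* We prove $|\epsilon|\le\bar\epsilon$ by induction over the periods, where again $\epsilon=\tilde\zeta-\zeta_+$. Suppose this holds before a period $I$ of stage $k$. Apply (11) and (16) to each active filter. On $I$, the signal $w=z-d$ then satisfies $|w|\le R_k$, $|\dot w|\le4R_k$, and $|w^{(m)}|\le CR_k$ for $m\le n$.

The relative output $v=z_i-z_j$ is therefore within $2R_k$ of $d$. It behaves as follows.

- In the second half of the preceding period, or on $[-\bar h,0]$ for the first period, it is at most $4R_k$.
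- In the first half of $I$, it is at least $-2R_k$ and reaches $6R_k$.
- In the second half of $I$, it is at most $2R_k$ and reaches $-6R_k$.

The readings traverse $v$ in order and without skipping, because $t-\tau_{ij}(t)$ is continuous and nondecreasing. The two events thus correspond to the two halves of $I$, and $\hat y=\max_Iv$. This value is available by time $\max I+\bar h$, so the protocol is causal. On $I$,

$$|\epsilon|=|\hat y-8R_k-w|\le4R_k/\nu_k+P\le\bar\epsilon.$$

This completes the induction.

In stage $k$ we obtain $|z^{(m)}|\le CR_k\nu_k^n$ for $m\le n$, and $R_k\nu_k^n\to0$. Hence $x_i-x_0$ and $u_i+\omega_i=a(D)z$ are bounded and tend to zero uniformly. This also supplies the bound $P$ for the children of $i$. ∎
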